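# Scale-Free Asset Trees from Estimation Noise: An Exponent-Two Law for Transient Edges in Gaussian Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum spanning trees (MSTs) of stock returns are often reported to have a power-law degree distribution with exponent near two. This paper proves that estimation noise produces this exponent. Call an edge transient if its probability of entering the estimated tree tends to zero. We consider $N$ stocks with jointly Gaussian returns, idiosyncratic variance bounded away from zero, a connected graph of nonvanishing correlations, and a window much longer than $(\log N)^5$. No factor or sector structure is assumed. If $G(d)$ counts the stocks with more than $d$ transient edges, then for each fixed $x>1$ the functions $xG(xd)$ and $G(d)$ agree on $d\ge1$ up to an expected integrated error of $o(N)$. This is the scaling relation of exponent two, over the degrees that carry the transient edges. It holds for signed and absolute Pearson trees. It also holds for pairwise generalized forecast error variance decomposition (GFEVD) trees when lag-one correlations are below a fixed constant. In a one-factor market with loadings bounded away from zero and one, the whole tree obeys the law if and only if its expected maximum degree is $o(N)$.

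**Keywords:** Minimum Spanning Tree; Scale-Free Network; Estimation Error; Replacement Margin; Generalized Forecast Error Variance Decomposition.

**JEL Classification:** C32, C58, G11.

## 1 Introduction

An asset tree reduces the dependence among $N$ stocks to $N-1$ links (Mantegna, 1999). Its degrees are very unequal. Most stocks have one or two neighbors, while a few have dozens. Several studies find that the frequency of degree $d$ is roughly proportional to $d^{-2}$ (Vandewalle et al., 2001; Onnela et al., 2003; Eom et al., 2006). The pattern has been read as evidence that markets organize themselves around influential firms, and degree has become a criterion for choosing stocks.

The tree is also a noisy estimate. Lin, Liu and Rojas (2025) build Pearson and pairwise GFEVD trees for 451 stocks and invest in the stocks of highest degree. They give replacement-margin conditions under which the tree and the selection survive a perturbation. These conditions hold in none of their 876 week-to-week comparisons, and moving a 250-day window by one week typically replaces more than 40 edges. Their findings raise a question that a stability condition cannot answer: what do the degrees look like when the margins are smaller than the noise?

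Our first objective is to identify the part of the tree that noise determines. We call edges *transient* if their inclusion probabilities tend to zero. We work with Gaussian returns that have nondegenerate idiosyncratic noise and a connected graph of nonvanishing correlations, observed over $W\gg(\log N)^5$ days. For GFEVD we also require small, but not vanishing, lag-one correlations. In this setting the transient tree edges are, up to $o(N)$ exceptions, those whose replacement margins are negligible relative to $W^{-1/2}$.

Our second and main objective is to find the degree law of these edges. Under the same assumptions, Theorem 1 shows that it is scale-free with exponent two. The exponent does not depend on the number of factors, the loadings, the sectors, the window length, or which of the three dependence measures is used. The statement concerns the realized tree, not only an average over samples.

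Our third objective is to decide when the entire tree obeys the law. It does so whenever two independent samples give trees with an expected $o(N)$ common edges. In a one-factor market we obtain a necessary and sufficient condition, namely that no stock has degree of order $N$. In particular, the estimated tree can be scale-free when the population tree is a star.

The results are asymptotic. They describe the range of degrees that carries the edges, and they do not determine the few largest degrees. They also do not show that any observed tree is mostly noise. They do show that an exponent of two cannot by itself be evidence against that possibility.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Related Literature

### 2.1 Degree Distributions of Financial Networks

Vandewalle et al. (2001) estimated an exponent of $2.2\pm0.1$ from 6,358 U.S. stocks. Onnela et al. (2003) found $2.1\pm0.1$ in ordinary periods and $1.8\pm0.1$ around the 1987 crash, and asked whether different markets should share an exponent. Eom et al. (2006) obtained about 2.1 in both the United States and Korea.

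Bonanno et al. (2003) is the closest comparison with explicit models of returns. They estimated an exponent of 2.6 in data. In simulations, independent returns gave a light-tailed degree law and a calibrated one-factor model gave a nearly star-shaped tree. They concluded that neither model reproduces the observed topology. Rigorous degree laws are known for independent edge weights (Aldous, 1990) and for uniform points in high dimension (Penrose, 1996), and these laws have light tails. We are not aware of an earlier derivation of the exponent two from a model of returns.

### 2.2 Hidden Variables and the Exponent Two

Exponent two is known to arise from hidden vertex weights. Caldarelli et al. (2002) obtained it by linking two vertices when the sum of their exponential weights exceeds a threshold. Masuda et al. (2004) found it for several other weight distributions, numerically in the Gaussian case, and suggested that it is a general law. Schwab et al. (2014) and Aitchison et al. (2016) explained Zipf's law by a latent variable that spreads log frequencies over a wide range. Xie and Zhou (2026) prove exponent-two laws for range-renewal networks.

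We borrow from this literature the idea that a widely spread logarithmic size produces Zipf's law. Our model postulates no vertex weights. They have to be extracted from the estimator, and they act through a global optimization on dependent edge strengths with arbitrary means. Vertex effects of this kind also appear in high-dimensional nearest-neighbor hubness (Radovanović et al., 2010) and in the extremes of equicorrelated sample correlations (Fan and Jiang, 2019).

### 2.3 Network Stability and Variance Decompositions

Replacement margins come from the sensitivity analysis of spanning trees (Tarjan, 1982). Tumminello et al. (2007) measure the reliability of a link by its bootstrap frequency, which is an empirical counterpart of our inclusion probability. Shen and Kolaczyk (2026) study recovery of the highest-degree vertices from a noisy copy of a given network. GFEVD is due to Pesaran and Shin (1998) and was developed as a network measure by Diebold and Yilmaz (2014). We use the pairwise construction of Lin, Liu and Rojas (2025).

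## 3 Theoretical Framework

### 3.1 Dependence Measures and Assumptions

Let $R_i=(r_{i,1},\dots,r_{i,W})$ be the returns of stock $i$, and let $X_i$ be $R_i$ minus its sample mean. Put $n=W-1$ and $\sigma_i^2=\mathbb E\|X_i\|^2/n$. Let $\Pi$ be the cyclic lag, $(\Pi x)_s=x_{s-1}$ with indices modulo $W$. The sample and population correlations at lag $\ell$ are

$$
\hat\rho_{ij}(\ell)=\frac{\langle X_i,\Pi^\ell X_j\rangle}{\|X_i\|\,\|X_j\|},
\qquad
\rho_{ij}(\ell)=\frac{\mathbb E\langle X_i,\Pi^\ell X_j\rangle}{n\sigma_i\sigma_j}.
\tag{3.1}
$$

We consider three edge strengths $s_{ij}$. The signed and absolute Pearson strengths are $\hat\rho_{ij}(0)$ and $|\hat\rho_{ij}(0)|$. For the third, fit a VAR(1) with intercept to the pair by least squares, with coefficient matrix $A$ and residual covariance $\Sigma$. For a fixed horizon $H$, set

$$
\theta_{ab}=\frac{\Sigma_{bb}^{-1}\sum_{h=0}^{H-1}(A^h\Sigma)_{ab}^2}{\sum_{h=0}^{H-1}\big(A^h\Sigma (A^h)^{\top}\big)_{aa}},
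\qquad
s_{ij}=\max\Big\{\frac{\theta_{12}}{\theta_{11}+\theta_{12}},\ \frac{\theta_{21}}{\theta_{21}+\theta_{22}}\Big\}.
\tag{3.2}
$$

The usual edge costs are decreasing functions of these strengths. The MST $T$ is therefore the spanning tree of maximum total strength. Any ties are broken by an independent uniform ordering of the pairs. We identify trees with their edge sets.

Fix $\kappa\in(0,1)$. All limits are taken as $N\to\infty$, and the law of the returns may change with $N$.

**Assumption 1 (Nondegenerate Gaussian returns).** The $NW$ returns are jointly Gaussian with covariance matrix at least $\kappa I$. For each $i$, $\operatorname{Cov}(R_i)\preceq\kappa^{-1}I$ and $\|\mathbb ER_i\|^2\le W/\kappa$. Moreover, $W/(\log N)^5\to\infty$.

**Assumption 2 (Nonvanishing dependence).** The pairs with $|\rho_{ij}(0)|\ge\kappa$ form a connected graph on the $N$ stocks. For signed Pearson, this is required of the pairs with $\rho_{ij}(0)\ge\kappa$.

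**Assumption 3 (GFEVD only).** For all $i,j$, including $i=j$, $|\rho_{ij}(1)|\le\theta_0$, where $\theta_0>0$ is a sufficiently small constant depending only on $\kappa$ and $H$. Also $|\mathbb Er_{i,1}|,|\mathbb Er_{i,W}|\le1/\kappa$.

For standardized returns that are i.i.d. across days, the covariance conditions say only that the correlation matrix has smallest eigenvalue at least $\kappa$. In general, Assumption 1 permits serial dependence and time-varying parameters. Assumption 2 holds, for example, if every stock is appreciably correlated with some common stock. Assumption 3 permits lead–lag effects that do not shrink with the sample, so the GFEVD tree need not resemble a Pearson tree.

Positive constants $c,C$ depend only on $\kappa$ and $H$, and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-5})$.

### 3.2 Stock-Level and Pair-Level Estimation Error

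We begin by separating two kinds of error in the strengths at a given stock.

**Proposition 1 (Local Gaussian representation).** Under Assumptions 1–3 there are a nonrandom connected graph $\mathcal E$ on the stocks, random weights $w=(w_e)_{e\in\mathcal E}$, and independent standard normal variables $\xi_1,\dots,\xi_N$ with the following properties, where $\delta=C\log N/\sqrt n$.

(a) Each $w_e$ is a $C$-Lipschitz function of a standard Gaussian vector. W.o.p., $\max_{e\in\mathcal E}|\sqrt n\,s_e-w_e|\le\delta$, and every edge of $T$ is stronger by at least $c$ than every pair outside $\mathcal E$.

(b) For each $j$ there are a $\sigma$-field $\mathcal F_j$, variables $(\zeta_{ij})_{i:\,ij\in\mathcal E}$, and weights $w^j$ with $\max_e|w^j_e-w_e|\le\delta$ w.o.p. Given $\mathcal F_j$, the variables $\xi_j$ and $(\zeta_{ij})_i$ are independent standard normals. The weights $w^j_e$ with $j\notin e$ are $\mathcal F_j$-measurable, and

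$$
w^j_{ij}=f_{ij}(\zeta_{ij}+a_{ij}\xi_j).
\tag{3.3}
$$

Here $a_{ij}\in[c,C]$ is nonrandom, and $f_{ij}$ is an $\mathcal F_j$-measurable function whose difference quotients lie in $[c,C]$.

The variable $\zeta_{ij}$ measures accidental comovement of two stocks. The variable $\xi_j$ is large when the idiosyncratic noise of stock $j$ happens to be small during the window. This reduces the denominator in (3.1), and so strengthens all of that stock's links in $\mathcal E$ at once.

### 3.3 Transient Edges and Replacement Margins

Write $p_e=\mathbb P(e\in T)$, so that $\sum_ep_e=N-1$. A nonrandom set of pairs $\mathcal B=\mathcal B_N$ is **transient** if $\max_{e\in\mathcal B}p_e\to0$. The main example is $\{e:p_e\le\varepsilon_N\}$, where $\varepsilon_N\to0$ arbitrarily slowly.

For $e\in T$, the replacement margin $\gamma_e$ is $s_e$ minus the largest strength of another pair joining the two components of $T\setminus\{e\}$.

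**Proposition 2 (Transience and small margins).** Suppose that Assumptions 1–3 hold.

(a) If $\mathcal B$ is transient and $u>0$ is fixed, then $\mathbb E\,\#\{e\in T\cap\mathcal B:\gamma_e>u/\sqrt n\}=o(N)$.

(b) If $u_N\downarrow0$, there is $\varepsilon_N\to0$ such that $\mathbb E\,\#\{e\in T:p_e>\varepsilon_N,\ \gamma_e\le u_N/\sqrt n\}=o(N)$.

An edge that rarely enters the tree does so only narrowly. Inclusion probabilities cannot be observed, but margins can be computed from a single sample.

### 3.4 The Degree Law of Transient Edges

For a forest $F\subseteq T$, let $g_j$ be the degree of stock $j$ in $F$, and define

$$
G(d)=\#\{j:g_j>d\},\qquad d\ge1.
$$

A degree frequency proportional to $d^{-\alpha}$ corresponds to $G(xd)=x^{1-\alpha}G(d)$. Exponent two is thus the relation $xG(xd)=G(d)$.

**Theorem 1 (Exponent two).** Suppose that Assumptions 1–3 hold. Let $\mathcal B$ be any transient set, and let $F=T\cap\mathcal B$.

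(a) The area under $G$ is asymptotically the number of transient edges:

$$
\mathbb E\,\Big|\int_1^\infty G(d)\,\mathrm dd-|F|\Big|=o(N).
$$

(b) For every fixed $x>1$,

$$
\mathbb E\int_1^\infty\big|\,xG(xd)-G(d)\,\big|\,\mathrm dd=o(N).
\tag{3.4}
$$

(c) For every fixed $M$, the expected number of edges $ij\in F$ with $\max(\xi_i,\xi_j)\le M$ is $o(N)$.

To interpret the theorem, suppose that $|F|/N$ is bounded away from zero with probability tending to one. Given the tree, draw a degree scale $d$ with density proportional to $G$. Parts (a) and (b), with Markov's inequality, give

$$
\frac{\#\{j:g_j>xd\}}{\#\{j:g_j>d\}}\ \longrightarrow\ \frac1x
\qquad\text{in probability, for every }x>1.
\tag{3.5}
$$

No other exponent is compatible with (3.5). Equation (3.4) also says that the density of $\log d$ is almost invariant under each fixed translation. The law therefore extends over a diverging number of decades, and $G(1)$ is $o(N)$ in expectation.

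Part (c) shows that chance is needed to form the hubs. The set $\{j:\xi_j>M\}$ contains each stock independently with the same small probability, whatever its economic characteristics. Yet this set touches almost every transient edge.

The reason for the exponent is as follows. A transient edge needs an unusually favorable error, and by (3.3) part of that error comes from $\xi_j$. Seen from a typical transient edge, $\xi_j$ is therefore large, but it still fluctuates on a scale of order one. At such values the logarithm of the expected degree rises steeply in $\xi_j$, so the edges are spread evenly over neighboring logarithmic degree scales. If $(d,2d]$ and $(2d,4d]$ carry equally many edges in this way, the second range holds half as many stocks.

### 3.5 Irreproducible Trees and One-Factor Markets

Let $T'$ be the tree estimated from an independent sample with the same law.

**Corollary 1 (Irreproducible trees are scale-free).** Under Assumptions 1–3, the following are equivalent:

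(i) $\mathbb E|T\cap T'|=o(N)$;

(ii) $\mathbb E\,\#\{e\in T:\gamma_e>u/\sqrt n\}=o(N)$ for every fixed $u>0$.

Under either condition, the conclusions of Theorem 1 hold with $F=T$.

In a one-factor market there is also a converse.

**Corollary 2 (One-factor dichotomy).** Let $r_{i,s}=\beta_if_s+\sqrt{1-\beta_i^2}\,\epsilon_{i,s}$, where all $f_s$ and $\epsilon_{i,s}$ are independent standard normals. Let the loadings be arbitrary numbers in a fixed compact subset of $(0,1)$, and let $W/(\log N)^5\to\infty$. For each of the three strengths, the following are equivalent:

(i) $\mathbb E\max_j\deg_T(j)=o(N)$;

(ii) $\mathbb E|T\cap T'|=o(N)$;

(iii) equation (3.4) holds with $F=T$ for every $x>1$.

All three hold if the number of loadings within $n^{-1/2}$ of the largest tends to infinity.

In this model, then, the tree obeys the exponent-two law exactly when it is irreproducible. For example, take equally spaced loadings in a fixed interval and $(\log N)^5\ll W\ll N^2$. The population Pearson tree is a star centered at the largest loading, but the estimated tree satisfies (3.5). The simulations of Bonanno et al. (2003) illustrate the other side of the dichotomy, since their central stock has about 718 neighbors among 1,071 stocks. The absence of a scale-free tree in that calibration is not a general property of one-factor models.

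## 4 Discussion and Conclusion

Under Assumptions 1–3, the transient part of an asset tree has a scaling exponent that does not depend on the market. Replacing correlation by pairwise GFEVD may change the edges and the hubs, but it leaves this exponent at two. Agreement of exponents across markets or dependence measures therefore need not reflect common economic structure. Replacement margins are more informative: by Corollary 1, a nonvanishing share of margins at the scale of sampling error or above is equivalent to a nonvanishing share of reproducible edges.

Two restrictions cannot be removed. First, reproducible edges can have any shape. Given any tree, take standardized returns that are i.i.d. across days, with correlation $1/2+1/(4N)$ on its edges and $1/2$ elsewhere. The assumptions hold, and a sufficiently long window recovers that tree.

Second, some dependence is needed. For independent stocks and sufficiently long windows, the ordering of the Pearson correlations is asymptotically uniform. Every edge is then transient, but a positive fraction of stocks are not leaves (Aldous, 1990), so (3.4) fails.

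Other limitations may be technical. We assume Gaussian returns, we bound the lagged dependence for GFEVD, and we obtain no rate of convergence. The theorem allows $dG(d)$ to drift slowly across decades, so an exponent fitted to a few hundred stocks may differ from two. It also makes no claim about portfolio returns. Its message for degree-based selection is that a scale-free hierarchy does not validate the estimated links, because estimation error alone can produce one.

## References

Aitchison, L., Corradi, N. and Latham, P. E. (2016). Zipf's law arises naturally when there are underlying, unobserved variables. *PLoS Computational Biology* 12, e1005110.

Aldous, D. (1990). A random tree model associated with random graphs. *Random Structures & Algorithms* 1, 383–402.

Bonanno, G., Caldarelli, G., Lillo, F. and Mantegna, R. N. (2003). Topology of correlation-based minimal spanning trees in real and model markets. *Physical Review E* 68, 046130.

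Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Caldarelli, G., Capocci, A., De Los Rios, P. and Muñoz, M. A. (2002). Scale-free networks from varying vertex intrinsic fitness. *Physical Review Letters* 89, 258702.

Diebold, F. X. and Yilmaz, K. (2014). On the network topology of variance decompositions. *Journal of Econometrics* 182, 119–134.

Eom, C., Oh, G. and Kim, S. (2006). Topological properties of the minimal spanning tree in the Korean and American stock markets. arXiv:physics/0612068.

Fan, J. and Jiang, T. (2019). Largest entries of sample correlation matrices from equi-correlated normal populations. *Annals of Probability* 47, 3321–3374.

Lin, Z., Liu, H. and Rojas, R. R. (2025). Dependency network-based portfolio design: A theoretical and empirical assessment of pairwise GFEVD. arXiv:2507.20039, revised version.

Mantegna, R. N. (1999). Hierarchical structure in financial markets. *European Physical Journal B* 11, 193–197.

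Mason, D. M. and Zhou, H. H. (2012). Quantile coupling inequalities and their applications. *Probability Surveys* 9, 439–479.

Masuda, N., Miwa, H. and Konno, N. (2004). Analysis of scale-free networks based on a threshold graph with intrinsic vertex weights. *Physical Review E* 70, 036124.

Onnela, J.-P., Chakraborti, A., Kaski, K., Kertész, J. and Kanto, A. (2003). Dynamics of market correlations: Taxonomy and portfolio analysis. *Physical Review E* 68, 056110.

Penrose, M. D. (1996). The random minimal spanning tree in high dimensions. *Annals of Probability* 24, 1903–1925.

Pesaran, M. H. and Shin, Y. (1998). Generalized impulse response analysis in linear multivariate models. *Economics Letters* 58, 17–29.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* 11, 2487–2531.

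Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

Schwab, D. J., Nemenman, I. and Mehta, P. (2014). Zipf's law and criticality in multivariate data without fine-tuning. *Physical Review Letters* 113, 068102.

Shen, H. and Kolaczyk, E. D. (2026). Consistent identification of top-K nodes in noisy networks. arXiv:2605.24734.

Tarjan, R. E. (1982). Sensitivity analysis of minimum spanning trees and shortest path trees. *Information Processing Letters* 14, 30–33.

Tumminello, M., Coronnello, C., Lillo, F., Miccichè, S. and Mantegna, R. N. (2007). Spanning trees and bootstrap reliability estimation in correlation-based networks. *International Journal of Bifurcation and Chaos* 17, 2319–2329.

Vandewalle, N., Brisbois, F. and Tordoir, X. (2001). Non-random topology of stock markets. *Quantitative Finance* 1, 372–374.

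Xie, J. and Zhou, Y. (2026). Universal exponent-two degree laws in range-renewal networks. arXiv:2609.05290.

## Appendix A. Proofs for the Theoretical Framework

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We use three standard results, in which $Z$ is a standard Gaussian vector.

- **Quadratic forms** (Rudelson and Vershynin, 2013). With probability at least $1-2e^{-t}$, $|Z^\top AZ-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|t)$.
- **Isoperimetry** (Borell, 1975). If $Y$ is a $K$-Lipschitz function of $Z$ and $\mathbb P(Y>y)\le\bar\Phi(z)$, then $\mathbb P(Y>y+Kt)\le\bar\Phi(z+t)$ for $t\ge0$.
- **Quantile coupling** (see Mason and Zhou, 2012). Let $Y\sim\chi^2_m$, and let $z$ be the standard normal variable at the same quantile. Then $|Y-m-\sqrt{2m}\,z|\le C(1+z^2)$ for large $m$ and $|z|\le m^{1/6}$.

### A.1 Proof of Proposition 1: Local Gaussian Representation

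In this subsection, random $O(\cdot)$ bounds hold w.o.p., simultaneously over all stock indices.

**Step 1: Reduction to five correlations.** Let $\mathbb V$ be the $n$-dimensional space of vectors with zero sum. By Assumption 1 we can write

$$
X_i=S_i+\sqrt\kappa\,\varepsilon_i,
$$

where the $\varepsilon_i$ are independent standard Gaussian vectors in $\mathbb V$, independent of the Gaussian family $S=(S_i)$. Hence $\kappa\le\sigma_i^2\le C$. Bounding $\mathbb E\|X_i/\sigma_i\pm X_j/\sigma_j\|^2$ from below gives $|\rho_{ij}(0)|\le1-c$ for $i\ne j$.

Let

$$
z_{ij}=\big(\hat\rho_{ij}(-1),\hat\rho_{ij}(0),\hat\rho_{ij}(1),\hat\rho_{ii}(1),\hat\rho_{jj}(1)\big),
$$

let $\bar z_{ij}$ be its population counterpart, and put $h_{ij}=(\rho_{ij}(-1),\rho_{ij}(0),\rho_{ij}(1),0,0)$.

Each $\langle X_i,\Pi^\ell X_j\rangle$ is a constant, plus a Gaussian linear form of variance $O(n)$, plus a quadratic form of rank at most $n$ and bounded norm. It is therefore within $O(\sqrt{n\log N})$ of its mean. Thus $z_{ij}-\bar z_{ij}=O(\sqrt{\log N/n})$.

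Let $\mathcal E$ consist of the pairs with $|\rho_{ij}(0)|\ge\kappa/2$, or with $\rho_{ij}(0)\ge\kappa/2$ for signed Pearson. We claim that on $\mathcal E$,

$$
s_{ij}=\max_{a=1,2}\Psi_a(z_{ij})+O(\log N/n),
\qquad
\nabla\Psi_a(\bar z_{ij})\cdot h_{ij}\ge c,
\tag{A.1}
$$

where $\Psi_1,\Psi_2$ have bounded first and second derivatives on a ball of radius $c$ about $\bar z_{ij}$. For Pearson, take both functions to be the second coordinate multiplied by the sign of $\rho_{ij}(0)$.

For GFEVD, the shares are unchanged by rescaling either stock or by multiplying $\Sigma$ by a constant. The centered cross-products used by least squares differ from the cyclic inner products only through products of first and last coordinates of $X_i,X_j$. These products are $O(\log N)$ by Assumptions 1 and 3. Writing $C_\ell=(\hat\rho_{ab}(\ell))_{a,b\in\{i,j\}}$, we may therefore use

$$
A=C_1C_0^{-1},\qquad \Sigma=C_0-C_1C_0^{-1}C_1^\top
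$$

at the cost of an error $O(\log N/n)$. Let $\Psi_1,\Psi_2$ be the two resulting shares in (3.2). They are smooth near the compact set where $C_1=0$ and the contemporaneous correlation $\rho$ satisfies $|\rho|\le1-c$. On that set both equal $\rho^2/(1+\rho^2)$, and their derivative in the direction $(0,\rho,0,0,0)$ is $2\rho^2/(1+\rho^2)^2$. Uniform continuity gives (A.1) when $\theta_0$ is small.

After decreasing $\theta_0$ if necessary, the same estimates show that w.o.p. every pair in the graph of Assumption 2 is stronger by $c$ than every pair outside $\mathcal E$. That graph crosses every cut. By the cut property, the same gap holds for every edge of $T$.

**Step 2: The weights.** Let $z^*_{ij}$ be $z_{ij}$ with each norm $\|X_k\|$ replaced by $\max\{\|X_k\|,\sqrt{\kappa n}/2\}$. Then $z^*_{ij}=z_{ij}$ w.o.p. The map $x\mapsto x/\max\{\|x\|,r\}$ is $r^{-1}$-Lipschitz, and $\operatorname{Cov}(X_k)\preceq\kappa^{-1}I$. Hence $z_{ij}^*$ is a $Cn^{-1/2}$-Lipschitz function of the standard Gaussian vector that generates $(S,\varepsilon)$. Define

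$$
\bar\Psi_{ij}(z)=\max_{a=1,2}\big\{\Psi_a(\bar z_{ij})+\nabla\Psi_a(\bar z_{ij})\cdot(z-\bar z_{ij})\big\},
\qquad
w_{ij}=\sqrt n\,\bar\Psi_{ij}(z^*_{ij}).
$$

The weight does not depend on the order of $i$ and $j$. Taylor's theorem and (A.1) complete the proof of (a).

**Step 3: The variables at stock $j$.** Put $n'=\lfloor n/2\rfloor$ and $\bar\Pi=(\Pi+\Pi^{-1})/2$. The eigenvalues of $\bar\Pi$ on $\mathbb V$ are $\cos(2\pi k/W)$ for $1\le k\le n$. Sort them, and let $\mathbb V_j$ be spanned by orthonormal eigenvectors for $n'$ consecutive eigenvalues, with average $q_j$.

As this selection slides, its average moves from $-2/\pi+o(1)$ to $2/\pi+o(1)$ in steps of at most $2/n'$. For GFEVD, taking $\theta_0\le1/2$, we can thus choose $q_j=\rho_{jj}(1)+O(1/n)$. For Pearson any selection will do.

Write $\varepsilon_j=\sqrt Y\,u+\varepsilon_j^\perp$, where $u$ is a unit vector in $\mathbb V_j$ and $\varepsilon_j^\perp\perp\mathbb V_j$. The three parts are independent, $u$ is uniform, and $Y\sim\chi^2_{n'}$. Let $-\xi_j$ be the normal quantile transform of $Y$. The $\xi_j$ are independent across stocks. Quantile coupling gives

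$$
\varrho:=\sqrt Y-\sqrt{n'}=-\xi_j/\sqrt2+O(\log N/\sqrt n).
$$

Set $v=\varepsilon_j-\varrho u=\sqrt{n'}\,u+\varepsilon_j^\perp$ and $X_j^0=S_j+\sqrt\kappa\,v$.

For $ij\in\mathcal E$, let $e_i$ be the unit vector in the direction of $\sum_{|\ell|\le1}\rho_{ij}(\ell)\Pi^\ell v$, or a fixed unit vector in $\mathbb V$ if that sum vanishes. Put

$$
\zeta_{ij}=\langle\varepsilon_i,e_i\rangle,\qquad X_i^0=X_i-\sqrt\kappa\,\zeta_{ij}e_i.
$$

For the remaining $i\ne j$, put $X_i^0=X_i$. Let $\mathcal F_j$ be generated by $S$, $u$, $\varepsilon_j^\perp$ and all the $X_i^0$.

Given $(S,u,\varepsilon_j^\perp)$, the directions $e_i$ are fixed, and orthogonal components of each $\varepsilon_i$ are independent. Hence $\xi_j$ and $(\zeta_{ij})_i$ are independent standard normals given $\mathcal F_j$.

**Step 4: Expansion.** Let $y$ be $S_j$ or any $X_k$ with $k\ne j$. It is independent of $\varepsilon_j$ and has norm $O(\sqrt n)$. Also $\operatorname{tr}(\Pi^\ell|_{\mathbb V})=-1$ for $0<|\ell|\le2$. Gaussian tails and the quadratic form bound give, for $|\ell|\le2$,

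$$
\langle y,\Pi^\ell u\rangle=O(\sqrt{\log N}),\qquad
\langle y,\Pi^\ell v\rangle=O(\sqrt{n\log N}),
$$

$$
\langle v,\Pi^\ell v\rangle=n\mathbf 1\{\ell=0\}+O(\sqrt{n\log N}),\qquad
\langle u,\bar\Pi u\rangle=q_j+O(\sqrt{\log N/n}).
$$

It follows that, for $|\ell|\le1$ and $k\neq j$, each of the following holds up to an error $O(\sqrt{\log N})$:

$$
\langle X_k,\Pi^\ell e_i\rangle\approx0,\quad
\langle e_i,\Pi^\ell X_j\rangle\approx\sqrt{\kappa n}\,\frac{\rho_{ij}(\ell)}{\|h_{ij}\|},\quad
\langle u,X_j\rangle\approx\sqrt{\kappa n'},\quad
\langle u,\bar\Pi X_j\rangle\approx\sqrt{\kappa n'}\,q_j.
$$

The last relation uses the invariance of $\mathbb V_j$ under $\bar\Pi$.

Let $\Delta_{kl}(\ell)=\langle X_k,\Pi^\ell X_l\rangle-\langle X^0_k,\Pi^\ell X^0_l\rangle$. The variables $\varrho$ and $\zeta_{ij}$ are $O(\sqrt{\log N})$. Bilinearity therefore gives, up to errors $O(\log N)$,

$$
\Delta_{kl}(\ell)\approx0\quad(k,l\ne j),\qquad
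\Delta_{ij}(\ell)\approx\kappa\sqrt n\,\zeta_{ij}\frac{\rho_{ij}(\ell)}{\|h_{ij}\|}\quad(ij\in\mathcal E),
$$

$$
\Delta_{jj}(0)\approx-\kappa\sqrt n\,\xi_j,\qquad
\Delta_{jj}(1)\approx-\kappa\sqrt n\,q_j\xi_j.
$$

Let $z^0$ be $z^*$ computed from $X^0$. It is $\mathcal F_j$-measurable, and $z_{kl}=z^0_{kl}+O(\log N/n)$ for $k,l\ne j$. A first-order expansion of (3.1) gives

$$
z_{ij}=z^0_{ij}+\frac{b_{ij}}{\sqrt n}(\zeta_{ij}+a_{ij}\xi_j)\,h_{ij}+O\Big(\frac{\log N}n\Big),
\qquad
b_{ij}=\frac{\kappa}{\sigma_i\sigma_j\|h_{ij}\|},\quad a_{ij}=\frac{\sigma_i\|h_{ij}\|}{2\sigma_j},
$$

in the first four coordinates. The fifth coordinate has the additional term $\kappa\xi_j(\rho_{jj}(1)-q_j)/(\sigma_j^2\sqrt n)$. For GFEVD this is absorbed in the error by the choice of $q_j$. For Pearson that coordinate is not used.

Take $w^j_e=\sqrt n\,\bar\Psi_e(z^0_e)$ for $j\notin e$, and define $w^j_{ij}$ by (3.3) with

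$$
f_{ij}(t)=\sqrt n\,\bar\Psi_{ij}\big(z^0_{ij}+t\,b_{ij}h_{ij}/\sqrt n\big).
$$

By (A.1), $f_{ij}$ is the maximum of two affine functions with slopes in $[c,C]$. This proves (b). ∎

### A.2 Proof of Proposition 2: Transience and Small Margins

Let $x$ be any weights on $\mathcal E$, and let $L\in\{1,2,\dots,\infty\}$. For an ordered pair $(i,j)$ with $ij\in\mathcal E$, consider the graph of edges $e\ne ij$ with $x_e\ge t$. Let $\tau^L_{ij}(x)$ be the supremum of those $t$ for which the component of $i$ contains $j$ or has more than $L$ vertices, with $\sup\emptyset=-\infty$. Define

$$
\mu^L_{ij}(x)=x_{ij}-\tau^L_{ij}(x),\qquad \mu_{ij}=\mu^\infty_{ij}=\mu_{ji}.
$$

The threshold $\tau^L_{ij}$ does not involve $x_{ij}$, and $\mu^L_{ij}\le\mu_{ij}$. Changing each weight by at most $\delta$ changes $\mu^L_{ij}$ by at most $2\delta$. An edge with $\mu_e>0$ is in every maximum spanning forest, and an edge with $\mu_e<0$ is in none. By Proposition 1(a), w.o.p. for all $e\in\mathcal E$,

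$$
\mu_e(w)>2\delta\ \Longrightarrow\ e\in T\ \Longrightarrow\ \mu_e(w)\ge-2\delta.
\tag{A.2}
$$

Because of the gap to pairs outside $\mathcal E$, we also have w.o.p., for all $e\in T$,

$$
\min\{\mu_e(\sqrt n\,s),c\sqrt n\}\le\sqrt n\,\gamma_e\le\mu_e(\sqrt n\,s).
\tag{A.3}
$$

**Part (a).** A bridge of $\mathcal E$ is in $T$ w.o.p., so for large $N$ it is not in $\mathcal B$. For $e\in\mathcal B\cap\mathcal E$, the variable $\mu_e(w)$ is thus finite and is a $C$-Lipschitz function of a standard Gaussian vector. By (A.2),

$$
\mathbb P(\mu_e(w)>2\delta)\le p_e+CN^{-5}=:\bar\Phi(t_e),
$$

and $t_e\to\infty$ uniformly over $\mathcal B$. Isoperimetry and the inequality $\bar\Phi(t+t')\le e^{-tt'}\bar\Phi(t)$ for $t,t'\ge0$ give $\mathbb P(\mu_e(w)>u)\le e^{-cut_e}\bar\Phi(t_e)$ for large $N$. Summing,

$$
\sum_{e\in\mathcal B\cap\mathcal E}\mathbb P(\mu_e(w)>u)=o(N)\qquad\text{for every fixed }u>0.
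\tag{A.4}
$$

Together with (A.3), this proves (a).

**Part (b).** By (A.3), a tree edge $ij$ with $\sqrt n\,\gamma_{ij}\le u_N$ satisfies $|\mu_{ij}(w^j)|\le u_N+4\delta$, except on an event of probability $O(N^{-5})$. Condition on $\mathcal F_j$, $\xi_j$ and $(\zeta_{kj})_{k\ne i}$. By (3.3), this inequality confines $\zeta_{ij}$ to an interval of length $C(u_N+\delta)$. At most $N/\varepsilon_N$ pairs have $p_e>\varepsilon_N$. Taking $\varepsilon_N=(u_N+\delta+N^{-5})^{1/2}$ proves (b). ∎

### A.3 Proof of Theorem 1: Exponent Two

We first direct tree edges away from small clusters. We then prove a scaling identity for conditional expected in-degrees, and finally transfer it to the realized tree.

Since $T\subseteq\mathcal E$ w.o.p., we may assume that $\mathcal B\subseteq\mathcal E$. The exceptional events of Proposition 1 have total probability $O(N^{-4})$ and contribute $o(1)$ to the expected counts below.

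**Lemma 1 (Near ties).** For any $L$, let $Z_L$ count the ordered pairs with $|\mu^L_{ij}(w)|\le2\delta$. Then $\mathbb EZ_L=o(N/\log N)$.

*Proof.* A counted pair satisfies $|\mu^L_{ij}(w^j)|\le4\delta$, outside the exceptional event. Condition on $\mathcal F_j$, $\xi_j$ and $(\zeta_{kj})_{k\ne i}$. The inequality is then either impossible or equivalent to $\zeta_{ij}\in[t_-,t_+]$, where $t_+-t_-\le C\delta$.

The event $\zeta_{ij}>t_+$ means that $\mu^L_{ij}(w^j)>4\delta$. By (A.2), its unconditional probability is at most $p_{ij}+O(N^{-5})$.

The normal hazard rate at $t$ is at most $1+\max(t,0)$. If $t_+\le4\sqrt{\log N}$, it follows that

$$
\bar\Phi(t_-)-\bar\Phi(t_+)\le C\delta\sqrt{\log N}\;\bar\Phi(t_+).
$$

Otherwise $\bar\Phi(t_-)\le N^{-5}$. Summing gives $\mathbb EZ_L\le CN\delta\sqrt{\log N}+O(N^{-3})$. This is $o(N/\log N)$ because $n/(\log N)^5\to\infty$. ∎

Now fix a finite $L$. Until we let $L\to\infty$, the $o(\cdot)$ terms may depend on it. Define

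$$
A_{ij}=\{\mu^L_{ij}(w^j)>0\},\qquad
J_j=\sum_{i:\,ij\in\mathcal B}\mathbf 1_{A_{ij}},\qquad
\lambda_j=\mathbb E[J_j\mid\mathcal F_j,\xi_j].
$$

Outside the exceptional events, $A_{ij}$ implies that the pair is in $T$ or is counted by $Z_\infty$. So for large $N$,

$$
\sum_{(i,j):\,ij\in\mathcal E}\mathbb P(A_{ij})\le3N.
\tag{A.5}
$$

**Blocks.** Fix $j$. Let $\mathcal C_i(t)$ be the component of $i$ among the edges of $\mathcal E-j$ with $w^j_e\ge t$. Any two such components are nested or disjoint. The maximal ones with at most $L$ vertices therefore form an $\mathcal F_j$-measurable partition of the stocks other than $j$. A *block* is the set of $\mathcal E$-neighbors of $j$ in one cell of this partition.

The event $A_{ij}$ occurs exactly when $|\mathcal C_i(w^j_{ij})|\le L$ and $w^j_{kj}<w^j_{ij}$ for every other neighbor $k$ of $j$ in that component. This has two consequences for a block $B$, given $\mathcal F_j$.

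- **(B1)** For $i\in B$, the event $A_{ij}$ depends only on $y_B=(\zeta_{kj}+a_{kj}\xi_j)_{k\in B}$.
- **(B2)** Almost surely, $\bigcup_{i\in B}A_{ij}$ equals the event that $|\mathcal C_k(w^j_{kj})|\le L$ for some $k\in B$. This event is increasing in each $\zeta_{kj}$.

For (B2), given such a $k$, choose the neighbor $i$ of $j$ in $\mathcal C_k(w^j_{kj})$ with the largest $w^j_{ij}$. It is almost surely unique, and $A_{ij}$ holds.

Put $K=1+LC^2$, with $C$ the upper bound on the $a_{ij}$.

**Lemma 2 (Transient edges point to large $\xi_j$).** For every fixed $M$,

$$
\sum_j\mathbb E\big[J_j\mathbf 1\{\xi_j\le M\}\big]=o(N).
$$

*Proof.* For events $E_{ij}$, write $\langle E_{ij}\rangle=N^{-1}\sum_{(i,j):\,ij\in\mathcal B}\mathbb P(A_{ij}\cap E_{ij})$. Let $B$ be the block of $i$, and fix $M_1,M_2>0$. We bound three events.

First, given $\mathcal F_j$, the variable $U=\xi_j-\sum_{k\in B}a_{kj}\zeta_{kj}$ is centered, has variance at most $K$, and is uncorrelated with $y_B$. Since they are jointly Gaussian, (B1) makes $U$ conditionally independent of $A_{ij}$. By (A.5),

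$$
\langle |U|>M_1\rangle\le3K/M_1^2.
$$

Second, an increasing and a decreasing function of one random variable are nonpositively correlated. By (B2), for each $k\in B$,

$$
\mathbb P\Big(\bigcup_{i\in B}A_{ij},\ \zeta_{kj}<-M_1\,\Big|\,\mathcal F_j\Big)\le\bar\Phi(M_1)\sum_{i\in B}\mathbb P(A_{ij}\mid\mathcal F_j).
$$

A block has at most $L$ members, so $\langle\min_{k\in B}\zeta_{kj}<-M_1\rangle\le3L^2\bar\Phi(M_1)$.

Third, condition on $\mathcal F_j$, $\xi_j$ and $(\zeta_{kj})_{k\ne i}$. Then $A_{ij}=\{\zeta_{ij}>t\}$ for some $t\ge-\infty$. If $t\le M_2$ and $\zeta_{ij}>M_2+1$, then $\mu_{ij}(w^j)\ge\mu^L_{ij}(w^j)\ge c$. Hence

$$
\bar\Phi(M_2+1)\,\mathbb P(A_{ij},\,\zeta_{ij}\le M_2)\le\mathbb P(\mu_{ij}(w)>c/2)+O(N^{-5}).
$$

By (A.4), $\langle\zeta_{ij}\le M_2\rangle\to0$.

Outside these three events, $\xi_j=U+\sum_{k\in B}a_{kj}\zeta_{kj}\ge cM_2-(1+CL)M_1$. Given $M_1$, choose $M_2$ so that this exceeds $M$. Then

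$$
\limsup_N\,\langle\xi_j\le M\rangle\le3K/M_1^2+3L^2\bar\Phi(M_1).
$$

Let $M_1\to\infty$. ∎

**Lemma 3 (Scaling identity).** Let $\varphi_j$ be $\mathcal F_j$-measurable, continuously differentiable functions with $|\varphi_j|,|\varphi_j'|\le1$. Uniformly over such families,

$$
\mathbb E\sum_j\lambda_j\,\varphi_j'(\log\lambda_j)=o(N),
$$

where terms with $\lambda_j=0$ are zero.

*Proof.* Condition on $\mathcal F_j$. Let $q=q_j$ now denote the density of the finite measure $\mathbb E[J_j\mathbf 1\{\xi_j\in\cdot\}\mid\mathcal F_j]$. We may suppose that it has positive mass.

By (B1), $J_j=\sum_BJ_B(y_B)$ with $0\le J_B\le L$. Given $y_B$, the variable $\xi_j$ is normal with variance $(1+\sum_{k\in B}a_{kj}^2)^{-1}\in[1/K,1]$. Thus $q$ is a mixture of normal densities with variances in this range. It is smooth and positive, and it vanishes at infinity.

The ratios $q'/q$ and $q''/q$ are weighted averages of the corresponding ratios for the mixture components. Jensen's inequality gives

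$$
\int q\,(q'/q)^4\le3K^2\int q,\qquad \int q\,(q''/q)^2\le2K^2\int q.
$$

Let $V=\log(q/\Phi')$, so that $\log\lambda_j=V(\xi_j)$. Then $V'(t)=t+q'/q$ and $V''=1+q''/q-(q'/q)^2$. Consequently

$$
\int q\,\big(1+|q'/q|+|V''|\big)^2\le C_L\int q,
\tag{A.6}
$$

where $C_L$ may depend on $L$.

Let $\chi(s)=s/(1+s^2)$. Using $1=s\chi(s)+(1+s^2)^{-1}$ and integrating by parts,

$$
\int q\,\varphi_j'(V)
=-\int q\,\varphi_j(V)\Big[\frac{q'}q\,\chi(V')+\chi'(V')V''\Big]
+\int\frac{q\,\varphi_j'(V)}{1+V'^2}.
$$

The left side is $\mathbb E[\lambda_j\varphi_j'(\log\lambda_j)\mid\mathcal F_j]$. Both $|\chi(s)|$ and $|\chi'(s)|$ are at most $(1+s^2)^{-1/2}$. Cauchy–Schwarz, (A.5) and (A.6) now give

$$
\Big|\mathbb E\sum_j\lambda_j\varphi_j'(\log\lambda_j)\Big|^2\le3C_LN\;\mathbb E\sum_j\int\frac{q_j}{1+V_j'^2}.
$$

If $t>2M$ and $|q'/q|\le M$ at $t$, then $V'(t)>M$. By (A.6) and Chebyshev's inequality,

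$$
\int\frac q{1+V'^2}\le\int_{-\infty}^{2M}q+\frac{C_L+1}{M^2}\int q.
$$

After summing over $j$ and taking expectations, the first term is $o(N)$ by Lemma 2. The second is at most $3(C_L+1)N/M^2$. Let $N\to\infty$ and then $M\to\infty$. ∎

Define $D_j=g_j\mathbf 1\{g_j\ge2\}$. These variables do not depend on $L$, and $\sum_jD_j\le2N$.

**Lemma 4 (Realized degrees).** We have

$$
\mathbb E\sum_j|D_j-\lambda_j|\le4N/L+o(N),
\qquad
\mathbb E\max_jD_j=o(N).
\tag{A.7}
$$

Moreover, parts (a) and (c) of Theorem 1 hold.

*Proof.* Apply Lemma 3 to a translate of $\tanh$. For any nonrandom intervals $\mathcal I_N$ of bounded length, this gives

$$
\mathbb E\sum_j\lambda_j\mathbf 1\{\log\lambda_j\in\mathcal I_N\}=o(N).
\tag{A.8}
$$

Since $\lambda_j\le N$, taking $\mathcal I_N=[\log(N/M),\log N]$ and then $M\to\infty$ yields $\mathbb E\max_j\lambda_j=o(N)$.

Next split the stocks according to whether $\lambda_j<1/M$, $\lambda_j\in[1/M,M]$, or $\lambda_j>M$. By (A.5) and (A.8),

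$$
\mathbb E\sum_j\min\{2\lambda_j,\sqrt{L\lambda_j}\}\le2N/M+o(N)+3N\sqrt{L/M}.
$$

As $M$ is arbitrary, the left side is $o(N)$. Given $(\mathcal F_j,\xi_j)$, the block counts $J_B$ are independent and lie in $[0,L]$, so $J_j$ has conditional variance at most $L\lambda_j$. The minimum above therefore bounds both the conditional mean of $|J_j-\lambda_j|$ and the conditional probability of $J_j\ge1$.

To compare different stocks we use the common weights $w$. For $ij\in\mathcal B$, write $i\to j$ if $\mu^L_{ij}(w)>0$, and let $I_j=\#\{i:i\to j\}$. Outside the exceptional events, $\sum_j|I_j-J_j|\le Z_L$. Hence

$$
\mathbb E\sum_j|I_j-\lambda_j|=o(N),\qquad \mathbb E\,\#\{j:I_j\ge1\}=o(N).
\tag{A.9}
$$

Let $F'$ be the set of edges that receive at least one direction. Consider an edge with $\mu_{ij}(w)>0$, $\mu^L_{ij}(w)<0$ and $\mu^L_{ji}(w)<0$. When Kruskal's algorithm processes the weights $w$ in decreasing order, this edge joins two components that each have more than $L$ vertices.

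There are at most $N/L$ such mergers. Each reduces the number of large components by one, and that number increases only when more than $L$ vertices enter a large component for the first time. By (A.2), every other edge of $F\triangle F'$ is counted by $Z_L$ or $Z_\infty$. Thus

$$
\mathbb E|F\triangle F'|\le N/L+o(N).
\tag{A.10}
$$

Suppose that $j\to k$ and $j\to l$, with $k\ne l$ and $w_{jk}\ge w_{jl}$. Consider the component of $k$ at level $w_{jk}$, with $jk$ removed. It avoids $j$, because $j\to k$. Through the edge $jk$, it is contained in the component of $j$ at level $w_{jl}$ with $jl$ removed. The latter has at most $L$ vertices, so $k\to j$.

It follows that at most one edge at $j$ is outgoing without being incoming. The degree $g_j'$ in $F'$ is therefore $I_j$ or $I_j+1$, and

$$
\big|g'_j\mathbf 1\{g_j'\ge2\}-I_j\big|\le\mathbf 1\{I_j\ge1\}.
$$

Adding or deleting one edge changes the vector $(D_j)$ by at most $4$ in $\ell^1$. So (A.9) and (A.10) give the first bound in (A.7). The second follows from it and $\mathbb E\max_j\lambda_j=o(N)$ on letting $L\to\infty$.

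For part (a), $\int_1^\infty G=\sum_j(g_j-1)_+$. In a forest this equals $|F|$ minus the number of components that contain an edge. Each such component contains an edge of $F\setminus F'$ or a stock with $I_j\ge1$. By (A.9) and (A.10), their expected number is at most $N/L+o(N)$.

For part (c), consider an edge of $F$ with $\xi\le M$ at both ends. It lies in $F\setminus F'$, or is counted by $Z_L$, or is counted in Lemma 2. The expected number of such edges is again at most $N/L+o(N)$. Let $L\to\infty$ in both bounds. ∎

**Proof of part (b).** Lemma 3 concerns expectations. To control the realized degree distribution, we apply it to a test function estimated with stock $j$ left out.

Fix $\nu\ge2$ and let $k(s)=e^s/(1+e^{\nu s})$. Then $k(s)\le e^{-|s|}$, $|k'|\le\nu k$ and $|k''|\le2\nu^2k$. Constants $C_\nu$ below do not depend on $L$. Define

$$
m(t)=\sum_jD_j\,k(t-\log D_j),\qquad \psi=m'/m,\qquad \mathcal J=\int m'\psi\,\mathrm dt\ \ge0.
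$$

Terms with $D_j=0$ vanish, and we set $\psi=0$ if $m\equiv0$. With $Q=\sum_jD_j^2\le2N\max_jD_j$,

$$
|\psi|\le\nu,\qquad \int m\le4N,\qquad m(t)\le\min\{Ne^t,Qe^{-t}\}.
\tag{A.11}
$$

We show that $\mathbb E\mathcal J=o(N)$.

*Leaving out one stock.* Let $T^j$ be the maximum spanning forest of $\mathcal E-j$ under $w^j$, with a fixed rule for ties. Construct $m_j$ and $\psi_j$ from $T^j\cap\mathcal B$ in the way that $m$ and $\psi$ were constructed from $F$. They are $\mathcal F_j$-measurable.

Work outside the exceptional events. An edge $e\not\ni j$ with $\mu_e(w)>2\delta$ belongs to $T^j$, since deleting $j$ cannot raise its threshold. Hence $|T\setminus T^j|\le\deg_T(j)+Z_\infty$. Since $|T^j|\le|T|$, the same bound holds for $|T^j\setminus T|$.

The functions $d\mapsto d\,k(t-\log d)$ and $d\mapsto d\,k'(t-\log d)$ are $C_\nu$-Lipschitz on $[0,\infty)$, uniformly in $t$. Also

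$$
m(\psi-\psi_j)=(m'-m_j')+\psi_j(m_j-m).
$$

Therefore, when $m\not\equiv0$,

$$
|\psi(t)-\psi_j(t)|\le C_\nu\min\Big\{1,\frac{\deg_T(j)+Z_\infty}{m(t)}\Big\}.
\tag{A.12}
$$

*Decomposition.* For a function $\eta$ bounded by $\nu$, let $\Theta_\eta(d)=d\int k'(t-\log d)\,\eta(t)\,\mathrm dt$, with $\Theta_\eta(0)=0$. This function of $d$ is $C_\nu$-Lipschitz, and

$$
\mathcal J=\sum_j\Theta_{\psi_j}(\lambda_j)
+\sum_j\big[\Theta_{\psi_j}(D_j)-\Theta_{\psi_j}(\lambda_j)\big]
+\sum_j\big[\Theta_\psi(D_j)-\Theta_{\psi_j}(D_j)\big].
$$

For the first sum, $\Theta_{\psi_j}(d)=d\,\varphi_j'(\log d)$ with $\varphi_j(s)=-\int k(t-s)\psi_j(t)\,\mathrm dt$. Both $\varphi_j$ and $\varphi_j'$ are bounded by $C_\nu$, so the sum has expectation $o(N)$ by Lemma 3. The second sum has expectation at most $C_\nu N/L+o(N)$ by Lemma 4.

By (A.12), the third sum is at most $C_\nu$ times

$$
\int\min\{m(t),Z_\infty\}\,\mathrm dt
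+\sum_jD_j\int k(t-\log D_j)\min\Big\{1,\frac{\deg_T(j)}{m(t)}\Big\}\,\mathrm dt.
\tag{A.13}
$$

Split the first integral at $|t|=2\log N$. By (A.11), it is at most $4Z_\infty\log N+3$. Its expectation is $o(N)$ by Lemma 1.

For the second term in (A.13), fix $M>1$. Stocks with $\deg_T(j)>MD_j$ have $\sum D_j\le2N/M$, so they contribute at most $4N/M$. The regions where $e^t<D_j/M$ contribute at most $2N/M$. Everywhere else, $\deg_T(j)\le M^2e^t$, and the contribution is at most

$$
\int\min\{m(t),M^2e^t\}\,\mathrm dt\le\int\min\{Qe^{-t},M^2e^t\}\,\mathrm dt=2M\sqrt Q.
$$

By (A.7), $\mathbb E\sqrt Q=o(N)$. Altogether,

$$
\limsup_N\ \mathbb E\mathcal J/N\le C_\nu(1/L+1/M).
$$

Since $\mathcal J$ depends on neither $L$ nor $M$, we have $\mathbb E\mathcal J=o(N)$. Cauchy–Schwarz then gives $\mathbb E\int|m'|\le(4N\,\mathbb E\mathcal J)^{1/2}=o(N)$.

*Removing the smoothing.* Define $m_\infty$ in the same way as $m$, using the kernel $k_\infty(s)=e^s\mathbf 1\{s<0\}$. Then $m_\infty(t)=e^tG(e^t)$ for $t\ge0$, and $\|m-m_\infty\|_1\le2N\|k-k_\infty\|_1$. Substituting $d=e^t$,

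$$
\begin{aligned}
\int_1^\infty|xG(xd)-G(d)|\,\mathrm dd
&=\int_0^\infty|m_\infty(t+\log x)-m_\infty(t)|\,\mathrm dt\\
&\le(\log x)\int|m'|+4N\|k-k_\infty\|_1.
\end{aligned}
$$

Take expectations, divide by $N$, and let $N\to\infty$. Finally, $\|k-k_\infty\|_1\to0$ as $\nu\to\infty$ by dominated convergence. This proves (3.4). ∎

### A.4 Proof of Corollary 1: Irreproducible Trees

We have $\mathbb E|T\cap T'|=\sum_ep_e^2$. For every $\varepsilon>0$,

$$
\varepsilon\sum_{p_e>\varepsilon}p_e\le\sum_ep_e^2\le\varepsilon N+\sum_{p_e>\varepsilon}p_e.
\tag{A.14}
$$

Thus (i) is equivalent to the existence of a transient set $\mathcal B$ with $\mathbb E|T\setminus\mathcal B|=o(N)$. Such a set gives (ii) by Proposition 2(a). Conversely, (ii) remains true for some sequence $u_N\downarrow0$, and Proposition 2(b) then supplies such a set.

Adding one edge to $F$ changes each of $G$ and $xG(x\,\cdot)$ by at most $2$ in $L^1[1,\infty)$. The conclusions of Theorem 1 therefore pass from $T\cap\mathcal B$ to $T$. ∎

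### A.5 Proof of Corollary 2: One-Factor Dichotomy

Here $\rho_{ij}(0)=\beta_i\beta_j$ for $i\ne j$, and all lag-one correlations in (3.1) are $O(1/n)$. Assumptions 1–3 thus hold for a suitable $\kappa$ and large $N$.

Corollary 1 gives (ii)⇒(iii). For (iii)⇒(i), let $g^*\ge2$ be the maximum degree and take $x=2$. The integrand in (3.4) is at least $1$ on $[g^*/2,g^*)$, so $\mathbb Eg^*=o(N)$.

For (i)⇒(ii), let $\beta^*=\max_k\beta_k$. Root $T$ at any fixed stock $o$ with $\beta_o\ge\beta^*-n^{-1/2}$, and let $\pi(i)$ be the parent of $i$. Fix $\varepsilon>0$. Call $j\ne o$ *attractive* if $\mathbb P(\pi(i)=j)>\varepsilon/2$ for some $i$. Every pair with $p_e>\varepsilon$ contains $o$ or an attractive stock.

If $\pi(i)=j$, the cut property gives $s_{ij}\ge s_{io}$. By (A.1) and Chebyshev's inequality,

$$
s_{ij}=\Upsilon(\beta_i\beta_j)+O_{\mathbb P}(n^{-1/2}),
$$

with tightness uniform in the pair. Here $\Upsilon(\rho)=\rho$ for Pearson and $\Upsilon(\rho)=\rho^2/(1+\rho^2)$ for GFEVD. In both cases $\Upsilon'$ is bounded below on the relevant range. Hence there is $M=M(\varepsilon)\ge1$ such that, for large $N$, every attractive stock lies in

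$$
\mathcal N=\{k:\beta_k\ge\beta^*-Mn^{-1/2}\}.
$$

Suppose that $j$ is attractive because of $i$, and let $k\in\mathcal N\setminus\{o,i,j\}$. Let $\mathbb Q$ be the law of the returns after exchanging stocks $j$ and $k$. Conditioning on the factor and using the formula for the divergence between normal laws gives

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le CW(\beta_j-\beta_k)^2\le CM^2.
$$

For any event $E$, the data-processing inequality gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. The construction of $T$ does not depend on labels, so

$$
\mathbb P(\pi(i)=k)=\mathbb Q(\pi(i)=j)\ge\varepsilon':=\exp\{-2(CM^2+\log2)/\varepsilon\}.
$$

These probabilities sum to at most one over $k$. Thus, if an attractive stock exists, then $|\mathcal N|\le3+1/\varepsilon'$.

All pairs with $p_e>\varepsilon$ therefore touch a nonrandom set of at most $4+1/\varepsilon'$ stocks. It follows that $\sum_{p_e>\varepsilon}p_e\le(4+1/\varepsilon')\,\mathbb Eg^*$. Under (i) this is $o(N)$ for every $\varepsilon$, and (A.14) gives (ii).

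Finally, suppose that the number of loadings within $n^{-1/2}$ of $\beta^*$ diverges. Then $|\mathcal N|\to\infty$, so for large $N$ no admissible root has an attractive stock. A pair with $p_e>\varepsilon$ would have to contain every admissible root, which is impossible once there are three of them. Hence $\max_ep_e\to0$, and (ii) holds. ∎
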